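# Nonconvex–Nonconcave Saddle Point Problems: Exponential Query Complexity at Constant Accuracy and Instances without Approximate Solutions in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for approximate stationary points of a min-max problem whose objective has a 1-Lipschitz gradient, on a product of two unit balls. We prove that there are absolute constants $\varepsilon_0,c>0$ and $k$ with the following properties. In $\mathbb R^d\times\mathbb R^d$, with $d$ large, every randomized algorithm needs $2^{cd}$ queries in the worst case to reach accuracy $\varepsilon_0$, even if a query returns derivatives of all orders. In every infinite-dimensional real Hilbert space, some smooth instance has no $\varepsilon_0$-solution at all. Both statements hold for objectives that are quadratic outside a ball and whose Hessian is convex–concave in all but $k$ directions at each point. Without the restriction on the Hessian, the query complexity is $\varepsilon^{-\Theta(d)}$, uniformly for large $d$ and $\varepsilon\le\varepsilon_0$.

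**Keywords:** equilibrium problem; saddle point problem; Lipschitz-type condition; query complexity; Palais–Smale sequence

## 1. Introduction

Minimization problems, saddle point problems and variational inequalities are three basic instances of the equilibrium problem [1]. Under monotonicity assumptions they can be solved by the extragradient method [2] and its variants [3], whose estimates do not involve the dimension. Yordsorn et al. [4] proved weak convergence of a self-adaptive inertial variant in a real Hilbert space. Their bifunction is pseudomonotone, convex in its second argument, weakly upper semicontinuous in its first, and of Lipschitz type in the sense of Mastroeni [5].

The experiments in [4] suggest that less might suffice. The Jacobian of a pseudomonotone operator is positive semidefinite on a hyperplane at each point. The last test problem of [4] has this property without being pseudomonotone (see Section 4). That problem is a gradient field, and for smooth minimization one can find approximate stationary points in a dimension-free number of steps without any convexity. The same holds for min-max problems that are concave in the maximizing variable [6]. We ask whether it holds for all smooth min-max problems, or at least for those in which monotonicity fails in boundedly many directions.

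For general variational inequalities the answer is negative. Hirsch, Papadimitriou and Vavasis [7] hid the solution at the end of a long path. Rubinstein's Euclidean version [8] gives a lower bound $2^{\Omega(d)}$ at constant accuracy; see also [9]. These fields do not come from an objective function, and min-max problems have been harder to treat. Daskalakis, Skoulakis and Zampetakis [10] proved hardness when the constraints couple the two players. For product constraints, Bernasconi and Castiglioni [11] proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender [12] obtained a query lower bound $2^{\Omega(d^{c})}$, for some $c>0$, through a polynomial reduction. We know of no earlier exponential bound for product constraints in which the accuracy, the Lipschitz constant and the diameter are all independent of $d$.

There is a parallel existence question in infinite dimensions. A Lipschitz self-map of the Hilbert ball need not have approximate fixed points [13,14], whereas a smooth function bounded below always has approximate critical points [15]. A function with saddle geometry has them too if one factor is finite-dimensional [16], or under weak continuity assumptions [17]. Bessaga's diffeomorphism [18] removes an exact critical point, but it gives no uniform lower bound on the gradient.

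In this paper we answer both questions negatively. Theorem 1 gives a smooth function with Lipschitz gradient that equals a standard quadratic saddle outside a ball and whose gradient is bounded away from zero. Theorem 2 gives the lower bound $2^{cd}$ at constant accuracy for randomized algorithms. In both results, monotonicity fails in at most $k$ directions at each point, where $k$ is a large absolute constant. For unrestricted objectives, Theorem 2 also shows that grid search is optimal up to a constant factor in the exponent.

Several ingredients are borrowed. The field along a hidden path follows [7,8,14], and the probabilistic argument is of the kind used in [19]. Nesting two hard problems, so that a stationary point must solve one of them, is an idea of [11,12]. The new ingredient is Lemma 5. It uses one pair of auxiliary vectors to let a bounded periodic function act as an increasing one, with no loss depending on the dimension or on the length of the path.

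Section 2 contains definitions and two elementary lemmas. Section 3 gives the construction and the main theorems. Section 4 returns to the test problems of [4].

## 2. Preliminaries

Let $\mathbb H$ be a real Hilbert space. Points of $\mathbb H\times\mathbb H$ are written $z=(x,y)$, and $C$ is the product of the two closed unit balls. We put
$$Q(z)=\tfrac12\|x\|^2-\tfrac12\|y\|^2 .$$

**Definition 1.** The *saddle operator* of a differentiable function $\Phi$ is $F=(\nabla_x\Phi,-\nabla_y\Phi)$. A point $z\in C$ is an *$\varepsilon$-solution* if
$$\langle F(z),w-z\rangle\ge-\varepsilon,\quad\forall w\in C. \tag{1}$$

**Definition 2.** The class $\mathcal S(\mathbb H)$ consists of the $C^\infty$ functions $\Phi:\mathbb H\times\mathbb H\to\mathbb R$ with 1-Lipschitz gradient such that, for some $\kappa\in(0,1]$, we have $\Phi(z)=\kappa Q(z)$ whenever $\|z\|\ge\frac12$.

**Definition 3.** A differentiable operator $F$ has *defect at most $k$* if, for every $z$, the inequality $\langle F'(z)h,h\rangle\ge0$ holds on a closed subspace of codimension at most $k$. The subspace may depend on $z$. The defect of $\Phi$ is that of its saddle operator.

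For a saddle operator, $\langle F'h,h\rangle=\Phi_{xx}[h_1,h_1]-\Phi_{yy}[h_2,h_2]$. Thus defect zero means that $\Phi$ is convex–concave.

**Remark 1.** A differentiable pseudomonotone operator on an open convex set has defect at most one. Indeed, $h\perp F(z)$ implies $\langle F(z+sh),h\rangle\ge0$ for small $s>0$.

**Definition 4** ([1,5])**.** A bifunction $f$ is *monotone* if $f(z,w)+f(w,z)\le0$ for all $z,w$. It is of *Lipschitz type* with constants $c_1,c_2$ if, for all $z,w,v$,
$$f(z,v)\le f(z,w)+f(w,v)+c_1\|z-w\|^2+c_2\|w-v\|^2 .$$

A *query* returns the value and all derivatives of $\Phi$ at a point, which need not lie in $C$. Algorithms may be adaptive and randomized, and computation between queries is free.

**Lemma 1.** *Let $\Phi\in\mathcal S(\mathbb H)$. Every $\varepsilon$-solution $z$ satisfies $\|\nabla\Phi(z)\|\le2\varepsilon$. If $\mathbb H=\mathbb R^d$, an $\varepsilon$-solution can be found with $(1+3/\varepsilon)^{2d}$ queries.*

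**Proof.** We have $\|F\|=\|\nabla\Phi\|$. If $\|z\|\le\frac12$ and $F(z)\ne0$, take $w=z-F(z)/(2\|F(z)\|)$ in (1). If $\|z\|>\frac12$, then $F(z)=\kappa z$, and we take $w=0$.

In finite dimensions, Brouwer's theorem gives a zero of $F$ in the ball of radius $\frac12$. That ball has an $\varepsilon/3$-net with at most $(1+3/\varepsilon)^{2d}$ points. Some net point satisfies $\|F\|\le\varepsilon/3$, and it is an $\varepsilon$-solution because $\operatorname{diam}C<3$. $\square$

We also use two standard estimates for spherical caps; see, e.g., [20] for the first.

**Lemma 2.** *Let $v$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. For $\|e\|\le1$, $w\in\mathbb R^n$ and $s>0$,*
$$\Pr(|\langle v,e\rangle|\ge s)\le2e^{-ns^2/2},\qquad \Pr(\|v-w\|\le s)\le(2s)^{n-1}.$$

## 3. Main Results

The letter $K$ denotes absolute constants, which may change from line to line. The construction has a parameter $0<\rho\le\rho_0$, where $\rho_0\le\frac18$ is a sufficiently small absolute constant. A quantity is called *moderate* if it is at most $\rho^{-K}$. For derivatives, this exponent may depend on the order. All bounds are independent of the dimension, of the number $N$ and of the vectors $v_j$ below.

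### 3.1. A Field along a Hidden Curve

Fix smooth functions $\ell,\vartheta:\mathbb R\to\mathbb R$ with derivatives in $[0,1]$ such that

- $\ell(t)=t$ for $t\le2$, and $\ell$ is constant on $[3,\infty)$;
- $\vartheta(t)=0$ for $t\le1$, and $\vartheta'(t)=1$ for $t\ge2$.

The plane curve $\gamma_0=\ell\,(\cos\vartheta,\sin\vartheta)$ has speed at least one. It is injective on every interval of length two, and it is a uniform circular motion for $t\ge3$. By compactness, there is $c_0>0$ such that
$$\|\gamma_0(t)-\gamma_0(t')\|\ge c_0|t-t'|\quad\text{if } |t-t'|\le2. \tag{2}$$

Let $\mathbb E=\mathbb R^2\oplus\mathbb E_0$ be a Hilbert space, and let $v_1,\dots,v_N$ be unit vectors in $\mathbb E_0$, where $2\le N\le\infty$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
$$\gamma(t)=\gamma_0(t)+\sum_{j=1}^N\zeta(t-j-1)v_j,\qquad -3\le t\le N+1 .$$
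At most two terms of the sum contribute at any $t$. Hence $\|\gamma\|\le5$, $\|\gamma'\|\ge1$, and each derivative of $\gamma$ is bounded by a constant depending only on its order. For $t\le1$ we have $\gamma(t)=te_1$, where $e_1=(1,0)\in\mathbb R^2$. Since $\langle\gamma_0,\gamma_0'\rangle=\ell\ell'$, we also have
$$\|\gamma(t)+s\gamma'(t)\|\ge1\quad\text{for }t\ge1,\ s\ge0. \tag{3}$$

We call $(v_j)$ *separated* if
$$\|\gamma(t)-\gamma(t')\|\ge4\rho\quad\text{whenever }t'\le t-2. \tag{4}$$
For $t\le\frac32$ this inequality is automatic, because the first coordinates differ by at least $\frac12$. Through Lemma 7, we assume that $(v_j)$ is separated.

**Lemma 3.** *The set*
$$U=\{\gamma(t)+\xi:\ -3<t<N+1,\ \xi\perp\gamma'(t),\ \|\xi\|<2\rho\}$$
*is open, and each $u\in U$ has exactly one such representation. The maps $t(u)$ and $\xi(u)$ are smooth, and their derivatives of positive order are bounded by constants depending only on the order. With $\tau=\gamma'/\|\gamma'\|$,*
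$$\|\gamma'\|\,\nabla t=\omega\tau,\qquad \tfrac12\le\omega\le2. \tag{5}$$
*Moreover, $\{u\in U:-2\le t\le N+\frac12,\ \|\xi\|\le\rho\}$ is closed in $\mathbb E$.*

**Proof.** If $t$ and $t'$ both represent $u$, then (4) and (2) give $|t-t'|\le4\rho/c_0$. Between $t$ and $t'$, the function $s\mapsto\langle u-\gamma(s),\gamma'(s)\rangle$ has derivative at most $-1+K\rho<0$. It vanishes at both points, so $t=t'$.

The implicit function theorem gives openness, smoothness and
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\xi,\gamma''\rangle}.$$
This yields (5) and, by differentiation, the derivative bounds. Finally, along a convergent sequence in the last set, (4) keeps the parameters $t$ bounded. Passing to a subsequence shows that the limit lies in the set. $\square$

Write $r=\|\xi\|$, and let $Z=\{u\in U:t>N\}$ be the end of the tube. It is empty if $N=\infty$. We fix three smooth functions.

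- The function $\beta:\mathbb R\to[0,1]$ vanishes for $t\le-2$, increases to one on $[-2,-1]$, equals one on $[-1,N]$, and vanishes for $t\ge N+\frac12$. Its transitions have fixed shapes.
- The function $b:[0,\infty)\to\mathbb R$ is nondecreasing, constant near zero and zero on $[1,\infty)$, with $b'=7$ on $[\frac14,\frac12]$.
- The function $\alpha:[0,\infty)\to\mathbb R$ equals $-14$ on $[0,\frac14]$ and $56b'$ on $[\frac12,\infty)$.

On $U$, put
$$V(u)=\tfrac12\|u\|^2+\rho\beta(t)b(r/\rho),\qquad a(u)=\beta(t)\|\gamma'(t)\|\alpha(r/\rho).$$
Outside $U$, put $V=\frac12\|u\|^2$ and $a=0$. Both functions are smooth by Lemma 3. For $m\in\mathbb R$, define
$$F_m=\nabla V+m\,a\nabla t .$$
Thus $F_m(u)=u$ outside $U$, while on $U$
$$F_m(u)=u+\phi\,\xi+(\rho\beta' b+ma)\nabla t,\qquad \phi=\frac{\beta(t)\,b'(r/\rho)}{r}\in[0,K/\rho], \tag{6}$$
with $\phi=0$ at $r=0$. Let $G(u)=F_1(u)-u$. There is an absolute constant $M\ge1$ with $|a|\le M$ and $\|G\|\le M$. The maps $V-\frac12\|\cdot\|^2$, $a$ and $G$ have moderate derivatives of all orders.

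**Lemma 4.** *If $u\notin Z$ and $m\ge1$, then $\|F_m(u)\|\ge\rho/4$.*

**Proof.** The tube contains the open ball of radius $2\rho$ about the origin. This settles the case $u\notin U$.

Let $t\le1$. The component of $F_m$ orthogonal to $e_1$ is $(1+\phi)\xi$, so we may assume $r\le\rho/4$. Since $\beta'b\le0$ here,
$$\langle F_m,e_1\rangle\le t-14\beta(t)\le-1 .$$

Let $1\le t\le N$. Then $\|u\|\le6$ and $F_m=u+\phi\xi+s\tau$, where $s=m\omega\alpha(r/\rho)$ and $\phi r=b'(r/\rho)$.

- If $r\le\rho/4$, then $s\le-7$, so $\langle F_m,\tau\rangle\le-1$.
- If $\rho/4\le r\le\rho/2$, then $\langle F_m,\xi/r\rangle\ge7-6=1$.
- If $r\ge\rho/2$ and $s\ge7$, then $\langle F_m,\tau\rangle\ge1$.
- If $r\ge\rho/2$ and $s<7$, then $s\ge28\phi r\ge0$. By (3), $\|F_m\|\ge1-2\rho-\frac14\ge\frac12$. $\square$

### 3.2. From the Field to a Function

The field $F_m$ is not a gradient. It can be imitated by the gradient of $V+\delta a\,\mu(t/\delta)$, where $\mu$ is a periodic sawtooth and $\delta$ is small, but only where the sawtooth rises. We add variables $p,q\in\mathbb E$ that keep the gradient away from zero where it falls.

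Fix smooth 1-periodic functions $\mu,\lambda,\nu_1,\nu_2$ with the following properties for $|\theta|\le0.5$:

- $\mu'\ge-19$ everywhere, and $\mu'=2$ for $|\theta|\ge0.1$;
- $\lambda=1$ for $|\theta|\le0.2$, and $\lambda=0$ for $|\theta|\ge0.3$;
- $\nu_1(\theta)=\theta$ for $|\theta|\le0.4$;
- $\nu_2=0$ for $|\theta|\le0.1$, $\nu_2'\ge0$ for $|\theta|\le0.4$, and $\nu_2'\ge1$ for $0.2\le|\theta|\le0.3$.

Set
$$\sigma=\frac{\rho}{32},\quad a_0=\frac{\sigma}{80},\quad S=\frac{8M}{\sigma},\quad D=\frac{2M\|\lambda'\|_\infty}{a_0},\quad \nu=\frac{20}{S^2}\,\nu_1+D^2\nu_2 .$$
Let $\chi(u)=\chi_0(a(u)/a_0)$, where $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. Then $\chi\le2|a|/a_0$.

Let $\bar q=S\,\ell(\|q\|/S)\,q/\|q\|$. This smooth truncation equals $q$ for $\|q\|\le2S$, and
$$\min\{\|q\|,S\}\le\|\bar q\|\le\min\{\|q\|,3S\}.$$
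For $\theta\in\mathbb R$ and $u,g,q\in\mathbb E$, define
$$W(\theta,u,g,q)=a(u)\big(\mu(\theta)+\nu(\theta)\|\bar q\|^2\big)+\chi(u)\lambda(\theta)\langle g,\bar q\rangle .$$
For $\|g\|\le M$, this function and its derivatives are moderate. We can therefore choose $\delta\in(0,1]$, depending only on $\rho$ and with $1/\delta$ moderate, such that
$$\delta\|\nabla_uW\|\le\sigma/4,\qquad \delta\|\nabla^2_{(u,q)}W\|\le\tfrac14\qquad\text{for }\|g\|\le M. \tag{7}$$

**Lemma 5.** *Let $H$ be a smooth map from an open subset of $\mathbb E$ to $\mathbb E$, with $\|H\|\le M$. Define*
$$\Psi(u,p,q)=V(u)+\delta\langle p,q\rangle+\delta W\big(t(u)/\delta,\,u,\,H(p),\,q\big), \tag{8}$$
*where the last term is zero for $u\notin U$. If $u\notin Z$ and $\|p+H(p)\|\ge\sigma$, then*
$$\|\nabla\Psi(u,p,q)\|\ge\min\big\{\sigma/4,\ \delta\sigma/2,\ \delta\|\nu'\|_\infty^{-1/2}\big\}.$$

**Proof.** For $u\notin U$ we have $\nabla_u\Psi=u$ and $\|u\|\ge2\rho$. Let $u\in U$, and let $\theta\in[-0.5,0.5]$ be congruent to $t(u)/\delta$ modulo one. Differentiating (8) gives
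$$\nabla_u\Psi=F_m(u)+\delta\nabla_uW,\qquad m=\mu'(\theta)+\nu'(\theta)\|\bar q\|^2+\frac{\chi}{a}\,\lambda'(\theta)\langle H(p),\bar q\rangle ,$$
where $\chi/a$ is read as zero if $a=0$. By (7), the claim holds whenever $\|F_m(u)\|\ge\sigma/2$. By Lemma 4, it holds in particular whenever $m\ge1$.

*Case 1: $|\theta|\ge0.4$.* Here $\lambda=\lambda'=0$, so $m=2+\nu'\|\bar q\|^2$ and $\nabla_p\Psi=\delta q$. If $\|q\|\le\|\nu'\|_\infty^{-1/2}$, then $m\ge1$. Otherwise $\nabla_p\Psi$ gives the bound.

*Case 2: $0.1\le|\theta|\le0.4$.* Here $\mu'=2$ and $\nu'\ge0$, so $m\ge2$ if $\lambda'(\theta)=0$. If $\lambda'(\theta)\neq0$, then $\nu'(\theta)\ge D^2$ and
$$m\ge2+D^2\|\bar q\|^2-D\|\bar q\|\ge1 .$$

*Case 3: $|\theta|\le0.1$.* Here $\lambda=1$, $\lambda'=0$ and
$$m\ge-19+20\|\bar q\|^2/S^2 .$$
We may assume $m<1$, which forces $\|q\|<S$. If $|a|\le a_0$, then
$$\|F_m-F_1\|\le20a_0\|\nabla t\|\le\sigma/2,$$
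so $\|F_m\|\ge\sigma/2$ by Lemma 4. If $|a|>a_0$, then $\chi=1$, and
$$\nabla_q\Psi=\delta\big(p+H(p)+2a\nu(\theta)q\big).$$
Since $|\nu(\theta)|\le2/S^2$, we have $\|2a\nu q\|\le4M/S=\sigma/2$. Hence $\|\nabla_q\Psi\|\ge\delta\sigma/2$. $\square$

By Lemma 4, we may take $H=G$ in Lemma 5. To bound the defect, we need a version of $G$ that depends locally on boundedly many coordinates.

For this purpose let $\rho=\rho_0$. Using (6), fix an absolute constant $s_0>0$ such that $(18\phi+6)s_0\le\rho/8$ everywhere. Fix a smooth $\varsigma:\mathbb R\to\mathbb R$ with
$$0\le\varsigma'\le1,\qquad \varsigma=0\text{ on }[-s_0,s_0],\qquad |\varsigma(s)-s|\le2s_0 .$$
Writing $p_0$ for the $\mathbb R^2$-component of $p$, put
$$\pi(p)=p_0+\sum_{j=1}^N\varsigma(\langle p,v_j\rangle)v_j. \tag{9}$$

**Lemma 6.** *Let $\rho=\rho_0$. For each $R_1>0$ there are $k_0\in\mathbb N$ and $\eta>0$, depending only on $R_1$, with the following property. If*
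$$|\langle v_i,v_j\rangle|\le\eta\quad\text{for }i\ne j, \tag{10}$$
*then at every point $p$ with $\|p\|\le R_1$:*

*(i) at most $k_0$ terms of the sum (9) are nonzero near $p$, we have $0\preceq\pi'(p)\preceq2I$, and the higher derivatives of $\pi$ are bounded by constants depending only on their order;*

*(ii) $\|p+G(\pi(p))\|\ge\sigma$, unless $\pi(p)\in Z$.*

**Proof.** We may assume that $R_1$ exceeds any given absolute constant. Take $k_0>8R_1^2/s_0^2$ and $\eta\le1/k_0$. The Gram matrix of any $k_0$ or fewer of the vectors has norm at most two. Hence fewer than $k_0$ indices satisfy $|\langle p,v_j\rangle|\ge s_0/2$, and all other terms of (9) vanish near $p$. Differentiating and using the Gram bound again gives (i).

For (ii), let $w=\pi(p)\notin Z$. By (6), we can write
$$G(w)=\phi w-(1+\phi)p^*,$$
where $p^*$ is a combination of $\gamma(t(w))$ and $\gamma'(t(w))$ with coefficients bounded by $K$. If $w\notin U$, we take $\phi=0$ and $p^*=0$. Thus $p^*$ is a vector of $\mathbb R^2$ plus a combination of at most two of the $v_j$, with all coefficients bounded by $K$. Decrease $\eta$ so that $2K\eta\le s_0$. Then only those two indices contribute to $\pi(p^*)$, and $\|\pi(p^*)-p^*\|\le6s_0$.

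Put $e=p+G(w)$. Then
$$(p-p^*)+\phi\big(\pi(p)-\pi(p^*)\big)=e+\phi\big(p^*-\pi(p^*)\big).$$
By (i), $\pi$ is monotone and 2-Lipschitz on the ball of radius $R_1$. Taking the inner product with $p-p^*$ gives $\|p-p^*\|\le\|e\|+6\phi s_0$. Also $\|w-p\|\le3\|p-p^*\|+6s_0$. Lemma 4 now yields
$$\rho/4\le\|F_1(w)\|=\|e+w-p\|\le4\|e\|+(18\phi+6)s_0\le4\|e\|+\rho/8 .$$
Therefore $\|e\|\ge\rho/32=\sigma$. $\square$

### 3.3. The Saddle Function

---

**Construction 1.** Let $\mathbb H=\mathbb E\oplus\mathbb E\oplus\mathbb E_1$, and write $x=(x_1,x_2,x_3)$ and $y=(y_1,y_2,y_3)$.

**Step 1:** Choose one of two types, and put $H=G\circ\pi$.

- *Type I:* $\rho\le\rho_0$ is arbitrary, and $\pi$ is the identity.
- *Type II:* $\rho=\rho_0$, and $\pi$ is given by (9).

**Step 2:** Introduce the coordinates
$$u=x_1,\qquad p=(x_2+y_2)/\delta,\qquad q=(x_2-y_2)/2, \tag{11}$$
and put $P(z)=\Psi(u,p,q)-\frac12\|u\|^2-\delta\langle p,q\rangle$.

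**Step 3:** Choose a moderate $B\ge1$, depending only on $\rho$, that bounds $|P|$ and $\|\nabla P\|$ wherever $\|\pi'(p)\|\le2$. Put $R=4B$ and $R_1=3R/\delta$. Call $(v_j)$ *admissible* if it is separated and, for Type II, also satisfies (10) for this $R_1$.

**Step 4:** Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$, with $|\psi'|\le2$. For an admissible family, define
$$\widetilde\Phi(z)=Q(z)+\psi(\|z\|/R)P(z),\qquad \Phi(z)=L^{-1}\widetilde\Phi(4Rz).$$
Here $L$ is a moderate bound for $16R^2\|\nabla^2\widetilde\Phi\|$ that depends only on $\rho$ and the type.

---

On the support of the cutoff we have $\|p\|<R_1$. Hence Lemma 6 applies there for Type II, and the bound $L$ exists for both types.

**Lemma 7.** *There are absolute constants $A$ and $k$ such that, for every admissible family:*

*(i) $\Phi\in\mathcal S(\mathbb H)$, and its derivatives of order at least two are moderate;*

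*(ii) if $\|\nabla\Phi(z)\|<\rho^A$, then $\|z\|\le\frac12$, and the coordinates (11) of $4Rz$ satisfy $u\in Z$ or $\pi(p)\in Z$;*

*(iii) for Type II, the defect of $\Phi$ is at most $k$.*

**Proof.** Statement (i) follows from the derivative bounds above and the chain rule.

For (ii), first let $\|z\|\ge R$. Then $\|\nabla\widetilde\Phi(z)\|\ge R-3B\ge1$. Now let $\|z\|<R$. Since $\delta\langle p,q\rangle=\frac12(\|x_2\|^2-\|y_2\|^2)$, the function $\widetilde\Phi$ equals $\Psi$ plus a quadratic form in the remaining variables. The inverse of the substitution (11) has norm at most two, so $\|\nabla\widetilde\Phi\|\ge\frac12\|\nabla\Psi\|$. If neither $u$ nor $\pi(p)$ lies in $Z$, then $\|p+H(p)\|\ge\sigma$ by Lemma 4 or Lemma 6. Lemma 5 then shows that $1/\|\nabla\Psi\|$ is moderate. Rescaling gives (ii).

For (iii), it suffices to consider $\widetilde\Phi$ at a point with $\|z\|\le2R$ and $u\in U$, since it equals $Q$ near every other point. Let $h$ be a direction that changes only $x$ or only $y$. Let $h_u,h_p,h_q$ be the corresponding increments of (11). We impose the following conditions:

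- $h\perp z$;
- $h_u\perp\tau$ and $h_u\perp\xi$;
- $h_p$ is orthogonal to $\mathbb R^2$ and to the vectors $v_j$ that occur in Lemma 6(i).

These are at most $k_0+5$ linear conditions. Along $z+sh$, for small $s$, both $t(u)$ and $H(p)$ are constant, while $r^2$ increases by $s^2\|h_u\|^2$. Moreover $\|(h_u,h_q)\|\le\|h\|$. By (7),
$$\nabla^2P(z)[h,h]=\phi\|h_u\|^2+E,\qquad |E|\le\tfrac14\|h\|^2 .$$
The cutoff has first derivative zero at $s=0$, and its second derivative is at most $2\|h\|^2/R^2$ in absolute value. Since $2B/R^2\le\frac18$ and $\phi\ge0$, we obtain $\nabla^2\widetilde\Phi[h,h]\ge\frac12\|h\|^2$ for the $x$-directions. For the $y$-directions we have $h_u=0$, and $\nabla^2\widetilde\Phi[h,h]\le-\frac12\|h\|^2$. Thus $k=2k_0+10$ works. It is an absolute constant because $\rho=\rho_0$. $\square$

From now on, $k$ is this constant and $\varepsilon_0\le\rho_0^A/3$ is a sufficiently small positive absolute constant.

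**Theorem 1.** *Let $\mathbb H$ be an infinite-dimensional real Hilbert space. There is $\Phi\in\mathcal S(\mathbb H)$, of defect at most $k$ and with each derivative of order at least two bounded, such that*
$$\inf_{z\in\mathbb H\times\mathbb H}\|\nabla\Phi(z)\|\ge3\varepsilon_0 .$$
*In particular, $\Phi$ has no Palais–Smale sequence, and the min-max problem on $C$ has no $\varepsilon_0$-solution.*

**Proof.** Use Type II with $\mathbb E_0$ separable and infinite-dimensional, $N=\infty$, and $(v_j)$ orthonormal. Condition (10) is clear. If $t\ge\frac32$, choose $j\ge1$ with $|t-j-1|\le\frac12$. For $t'\le t-2$ we then have $\langle\gamma(t)-\gamma(t'),v_j\rangle=1$, so (4) holds. Since $Z=\emptyset$, the result follows from Lemmas 7 and 1. $\square$

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that the following statements hold for $d\ge d_0$.*

*(a) Suppose that a randomized algorithm finds an $\varepsilon_0$-solution with probability at least $\frac12$ for every $\Phi\in\mathcal S(\mathbb R^d)$ of defect at most $k$. Then it makes at least $2^{cd}$ queries in the worst case.*

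*(b) Let $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm finds an $\varepsilon$-solution with probability at least $\frac12$ for every $\Phi\in\mathcal S(\mathbb R^d)$. Then it makes at least $\varepsilon^{-cd}$ queries in the worst case.*

*By Lemma 1, both bounds are optimal up to the value of $c$.*

**Proof.** For (a), use Type II. For (b), use Type I with $\rho=(3\varepsilon)^{1/A}$. Let $\mathbb E_0=\mathbb R^n$, where $n=\lfloor d/2\rfloor-2\ge4$.

Consider an algorithm that makes $T-1$ queries, and count its output as query number $T$. Fix its random bits. Put $N=2T$, and draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb E_0$.

*Step 1: the curve is separated with high probability.* Let $I_i=[i+\frac12,i+\frac32]\cap[-3,N+1]$ for $1\le i\le N$. On $I_i$, the curve $\gamma-v_i$ has length at most $K$ and does not involve $v_i$. Cover it by $K/\rho$ balls of radius $\rho$, condition on all vectors other than $v_i$, and apply Lemma 2. For every point $w\in\mathbb E$ determined by $v_1,\dots,v_{i-1}$, this gives
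$$\Pr\big(\operatorname{dist}(w,\gamma(I_i))\le5\rho\big)\le K\rho^{-1}(12\rho)^{n-1}. \tag{12}$$
If $t\in I_i$ and $t'\le t-2$, then $t'\le i-\frac12$. The arc $\gamma([-3,i-\frac12])$ is determined by $v_1,\dots,v_{i-1}$ and has a $\rho$-net of $KN/\rho$ points. A union bound in (12) shows that (4) fails with probability at most $N^2(K\rho)^{n-3}$. For Type II, Lemma 2 shows that (10) fails with probability at most $N^2e^{-n\eta^2/2}$.

*Step 2: a simulated run.* Let $\Phi_j$ and $\pi_j$ be built from $v_1,\dots,v_j$ alone, with the same parameters. If that family is not admissible, put $\Phi_j=Q$. Note that every initial part of an admissible family is admissible.

Run the algorithm, answering its $j$-th query $z_j$ with $\Phi_{2j}$. Then $z_j$ is determined by $v_1,\dots,v_{2j-2}$. The same holds for the coordinates $u_j,p_j$ of $4Rz_j$ and for $w_j=\pi_{2j-2}(p_j)$.

Call the draw *good* if it is admissible and the following hold for every $j\le T$ with $\|z_j\|\le\frac12$:

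- both $u_j$ and $w_j$ have distance greater than $5\rho$ from $\gamma([2j,N+1])$;
- for Type II, $|\langle p_j,v_i\rangle|<s_0$ for all $i\ge2j-1$.

The intervals $I_i$ with $i\ge2j-1$ cover $[2j,N+1]$, and $\|p_j\|\le R_1$ when $\|z_j\|\le\frac12$. By Step 1, (12) and Lemma 2, the probability that the draw is not good is at most
$$N^2(K\rho)^{n-3}\ \text{ for Type I},\qquad N^2\big((K\rho_0)^{n-3}+4e^{-c'n}\big)\ \text{ for Type II}. \tag{13}$$
Here $c'>0$ is absolute. The constant $K$ in (13) does not depend on $\rho_0$, so we may assume $K\rho_0\le\frac12$.

*Step 3: on a good draw the algorithm fails.* The curves built from $2j$ and from $N$ vectors agree for $t\le2j+1$, and their cutoffs $\beta$ agree for $t\le2j$. Suppose $\|z_j\|\le\frac12$. By the first condition, the two constructions give the same $V$, $a$ and tube coordinates near $u_j$, and the same $G$ near $w_j$. By the second condition, or trivially for Type I, we have $\pi_{2j-2}=\pi_{2j}=\pi_N$ near $p_j$. Hence $\Phi_{2j}=\Phi_N$ near $z_j$. If $\|z_j\|>\frac12$, both functions equal the same quadratic near $z_j$.

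By induction on $j$, the simulated run is therefore the true run on $\Phi_N$. At the output, either $\|z_T\|>\frac12$, or neither $u_T$ nor $\pi_N(p_T)$ lies in $Z$. Lemma 7 gives $\|\nabla\Phi_N(z_T)\|\ge\rho^A$. By Lemma 1, the output does not have the required accuracy.

*Step 4: conclusion.* Suppose that the bound (13) is less than $\frac12$. Averaging over the random bits gives an admissible family on which the algorithm fails with probability greater than $\frac12$. Thus, for a successful algorithm, (13) is at least $\frac12$.

Recall that $N=2T$. For Type II this gives $T-1\ge2^{cd}$ when $d$ is large. For Type I it gives $T\ge8^{-1/2}(K\rho)^{-(n-3)/2}$. If $\varepsilon_0$ is small enough, then $K\rho\le\varepsilon^{1/(2A)}$, and (b) follows. $\square$

**Remark 2.** The proofs bound the gradient itself. The lower bounds therefore also apply to the unconstrained task of finding $z$ with $\|\nabla\Phi(z)\|\le\varepsilon$. They apply to (1) on every closed convex set containing the unit ball of $\mathbb H\times\mathbb H$, such as $[-1,1]^d\times[-1,1]^d$.

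We now translate Theorem 2 into the setting of [4]. For $z=(x,y)$ and $w=(x',y')$, put
$$f(z,w)=\Phi(x',y)-\Phi(x,y'). \tag{14}$$

**Corollary 1.** *Let $d\ge d_0$. Consider the smooth monotone bifunctions $f$ on $\mathbb R^{2d}$ that vanish on the diagonal, are of Lipschitz type with $c_1=c_2=\frac12$, and for which the Hessian of $f(z,\cdot)$ has at most $2k$ negative eigenvalues at every point. On this class, finding $z\in C$ such that*
$$\langle\nabla_2f(z,z),w-z\rangle\ge-\varepsilon_0,\quad\forall w\in C,$$
*with probability at least $\frac12$ requires at least $2^{cd-1}$ evaluations of $f$ and its derivatives in the worst case.*

**Proof.** Take (14) with $\Phi$ as in Theorem 2(a). Then $f(z,w)+f(w,z)=0$ and $\nabla_2f(z,z)=F(z)$. The map $\nabla_2f(\cdot,v)$ is 1-Lipschitz for each $v$. Integrating along $[w,v]$ gives
$$f(z,v)-f(z,w)-f(w,v)\le\|z-w\|\,\|w-v\|,$$
which implies the Lipschitz-type condition. The Hessian of $f(z,\cdot)$ is block diagonal, with blocks $\Phi_{xx}(x',y)$ and $-\Phi_{yy}(x,y')$. Each block has at most $k$ negative eigenvalues. Finally, one query to $f$ can be answered by two queries to $\Phi$. $\square$

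These bifunctions satisfy conditions (A1)–(A3) of [4]. Only the convexity condition (A4) fails, and it fails in boundedly many directions at each point.

## 4. Examples

The following two computations explain why bounded defect is a natural hypothesis to test.

**Example 1.** In the Nash–Cournot model described in [4, Example 1], firm $i$ faces the price $\phi_i-\psi_i\sum_jx_j$, where $\psi_i>0$, and pays the cost $t_i(x_i)$. For smooth convex costs, the operator of negative marginal profits satisfies
$$\langle F'(x)h,h\rangle=\sum_i\big(\psi_i+t_i''(x_i)\big)h_i^2+\Big(\sum_i\psi_ih_i\Big)\Big(\sum_ih_i\Big).$$
This is nonnegative when $\sum_ih_i=0$, so the defect is at most one.

**Example 2.** The operator of [4, Example 4] is the gradient of $\frac12(\sum_ix_i)^2-4x_1x_2x_3x_4$ on $[1,5]^4$. With $\mathbf 1=(1,1,1,1)$, we have $F(\mathbf 1)=0$ and $\langle F(2\cdot\mathbf 1),\mathbf 1\rangle=-96$. Hence $F$ is not pseudomonotone. However, if $\sum_ih_i/x_i=0$, then
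$$\langle F'(x)h,h\rangle=\Big(\sum_ih_i\Big)^2+4x_1x_2x_3x_4\sum_i\frac{h_i^2}{x_i^2}\ge0 .$$
Its defect is therefore one.

## 5. Conclusions

Smooth nonconvex–nonconcave saddle point problems require exponentially many queries at a fixed accuracy, and in infinite dimensions they may have no approximate solution. Both conclusions persist when the objective is quadratic outside a ball and monotonicity fails in at most $k$ directions at each point. Consequently, no choice of stepsizes, inertia or higher-order information gives a dimension-free guarantee on this class.

We have not optimized the constants: $k$ is large and $\varepsilon_0$ is small. The proof does not decide whether saddle problems of defect one are tractable. The bound $\varepsilon^{-cd}$ is proved only without a restriction on the defect.
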